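# A Sharp Lower Bound for Explicit Replacements of the Implicit Mann Step for Lipschitzian Pseudocontractions on the Hilbert Ball

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid Mann viscosity method of Ceng and Yuan handles an $\ell$-Lipschitzian pseudocontraction $S$ by solving $u=\gamma x+(1-\gamma)Su$, which makes the step $x\mapsto\sigma x+(1-\sigma)u$ nonexpansive. We determine how well this step can be imitated with $k$ evaluations of $S$, for $\ell>1$, on the unit ball of an infinite-dimensional separable real Hilbert space. For every deterministic Borel procedure, the worst-case error plus the worst-case excess of the Lipschitz constant over $1$ is at least $(c_*+o(1))/k$, where $c_*=\frac{\ell^2-1}{2}\big(\frac{1-\gamma}{\gamma}\arccos\sigma\big)^2$. An explicit scheme attains this constant. Thus nonexpansive approximations converge only at rate $1/k$, although unrestricted ones converge geometrically. As an application, we give an explicit version of the Ceng–Yuan method. For minimum-norm fixed points, we find the exact asymptotic cost of keeping its steps accurate and nonexpansive.

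**Keywords:** implicit Mann iteration; pseudocontractive mapping; nonexpansive mapping; resolvent; oracle lower bound; triple hierarchical variational inequality; Hilbert spaces

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. A mapping $S:C\to C$ is pseudocontractive if $\langle Sx-Sy,x-y\rangle\le\|x-y\|^2$ for all $x,y\in C$. Fix $\ell>1$, $\gamma\in(0,1)$ and $\sigma\in[0,1)$, and let $\mathcal P$ be the class of $\ell$-Lipschitzian pseudocontractive self-mappings of $C$. For $S\in\mathcal P$ and $x\in C$, the equation

$$u=\gamma x+(1-\gamma)Su \tag{1}$$

has a unique solution $u=J_Sx$ in $C$ [2]. Both $J_S$ and

$$M_S=\sigma I+(1-\sigma)J_S \tag{2}$$

are nonexpansive.

Following the implicit viscosity method of [3], Ceng and Yuan [1] used (1) in an algorithm for triple hierarchical variational inequalities. Each iteration starts by solving (1), applying nonexpansive mappings to $u$, and averaging the result with $x$. Their basic estimates, (13) and (17) in [1], express the nonexpansivity of $J_S$. An obvious improvement would be to replace (1) by finitely many evaluations of $S$ while keeping this property. Accuracy alone is cheap, since a damped Picard iteration solves (1) at a geometric rate. However, a small uniform error does not control a Lipschitz constant.

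The closest earlier results concern particular families of schemes. Burrage and Butcher [4] studied the contractivity of implicit Runge–Kutta methods. Dahlquist and Jeltsch [5] treated explicit ones for inverse-strongly monotone operators and showed that Euler's method is optimal there; see the account in [6]. Sanz-Serna and Zygalakis [6] proved that Runge's two-stage method can expand distances for arbitrarily small steps. Gorbunov, Loizou and Gidel [7] proved the same for the extragradient mapping, which consists of two Picard iterations for the resolvent equation. We know of no earlier bound for arbitrary procedures with $k$ evaluations.

The aim of this paper is to prove such a bound and to attain it. Put

$$L=\sqrt{\ell^2-1},\quad \lambda=\frac{1-\gamma}{\gamma},\quad \nu=1-\sigma,\quad \omega=\arccos\sigma,\quad c_*=\frac{(\lambda L\omega)^2}{2}. \tag{3}$$

We consider deterministic Borel procedures on the unit ball of an infinite-dimensional separable Hilbert space. We show that the least possible sum of error and Lipschitz excess is asymptotic to $c_*/k$. The procedures may be adaptive and discontinuous, and no span or invariance condition is imposed. For the mapping $(2I-S)^{-1}$, which also appears in [1], the constant is $\pi^2(\ell^2-1)/8$.

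The upper bound uses a quadratic energy, in the spirit of [4]. The lower bound uses a resisting oracle [8] and a Gaussian correlation argument similar to those used for tracing in data privacy [9]. As in [6,7], we first prescribe two runs and then interpolate them. Finite monotone Lipschitzian data need not extend with the same constants [10], so we carry out the interpolation directly, using the classical logarithmic cut-off.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm in $\mathbb R^n$ or $\mathbb C$.

**Definition 1.** A *$k$-evaluation rule* $\Phi$ consists of Borel mappings $Z_i:C^i\to C$, $1\le i\le k$, and $Z_{k+1}:C^{k+1}\to H$. Given $S\in\mathcal P$ and $x\in C$, it forms $z_i=Z_i(x,Sz_1,\dots,Sz_{i-1})$ and returns $\Phi_Sx=z_{k+1}$. Its *error* and *excess* are

$$\varepsilon(\Phi)=\sup_{S\in\mathcal P,\ x\in C}\|\Phi_Sx-M_Sx\|,\qquad \theta(\Phi)=\sup_{S\in\mathcal P}\big(\operatorname{Lip}\Phi_S-1\big)_+.$$

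**Proposition 1** (Kirszbraun–Valentine [11]). *A Lipschitzian mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

**Proposition 2** (Ramsey [12]). *For every $r$ there is $Q$ such that every $r$-colouring of the pairs from $\{1,\dots,Q\}$ has a monochromatic triangle.*

The first lemma follows by expanding squares.

**Lemma 1.** *If $A$ is monotone and $L$-Lipschitzian and $(I-A)(C)\subset C$, then $I-A\in\mathcal P$. If $S\in\mathcal P$ and $t\in[0,1]$, then $(1-t)I+tS$ is $\sqrt{1+t^2L^2}$-Lipschitzian.*

Given $\alpha\in(0,1)$, the *cut-off* with centre $z_0$ and radius $r$ in a normed space is

$$\chi(z)=\min\{1,\ \alpha\log_+(r/\|z-z_0\|)\},\qquad \chi(z_0)=1. \tag{4}$$

It equals $1$ for $\|z-z_0\|\le re^{-1/\alpha}$ and $0$ for $\|z-z_0\|\ge r$. Its slope is at most $\alpha/\|z-z_0\|$.

**Lemma 2.** *Let $\rho=e^{-1/\alpha}/2$. There is $F:\mathbb C\to\mathbb C$ such that $|F|\le1/\rho$, $F(a)=0$ for $|a|\le\rho$, and $F(a)=1$ for $|a-1|\le\rho$. Moreover, for all $a,b$ there is $\vartheta\in[0,1]$ with*

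$$|F(a)-F(b)-\vartheta(a-b)|\le\alpha|a-b|.$$

**Proof.** Let $\chi_0,\chi_1$ be the cut-offs of radius $1/2$ centred at $0,1$, and let $\chi_\infty$ be the cut-off of radius $1/\rho$ centred at $0$. Put

$$F(a)=\chi_\infty(a)a-\chi_0(a)a-\chi_1(a)(a-1).$$

The three open annuli on which the cut-offs vary are disjoint. Hence the derivative of $F$ is within $\alpha$ of multiplication by $\chi_\infty-\chi_0-\chi_1\in[0,1]$. Integrating along segments gives the last assertion, and the others are immediate. □

The constant $\omega^2$ comes from an inequality of Wirtinger type.

**Lemma 3.** *Let $\delta\in(0,1)$ and $N\ge(32/(\nu\delta))^2$, and let $E\subset\{1,\dots,k\}$ have at most $k/N$ elements. There are unit vectors $w_1,\dots,w_k,\bar w\in\mathbb R^k$, a vector $w_0\in\mathbb R^k$, a number $\bar a$, and numbers $y_i\in[0,4/k]$ vanishing for $i\in E$, such that*

(i) *$\langle w_i,w_j\rangle=-y_i$ for $0\le j<i\le k$;*

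(ii) *$\langle\bar w,w_i\rangle=\bar a$ for $1\le i\le k$, with $\bar a^2\le1/k$ and $|w_0|^2\le32/(\delta k)$;*

(iii) *$(\langle\bar w,w_0\rangle-\nu\bar a)^2\ge|w_0|^2+(1-\delta)\omega^2/k$.*

**Proof.** Let $y(t)=\omega^2(1-t)+\omega\cot\omega$, so that $0\le y\le4$ on $[0,1]$. For Lipschitzian $B$ with $B(0)=0$, integration by parts gives

$$\begin{aligned}\mathcal Q(B):=\int_0^1(B'^2-2yBB')&=\int_0^1(B'^2-\omega^2B^2)-\omega\cot\omega\,B(1)^2\\&=\int_0^1\big(B'-\omega\cot(\omega t)B\big)^2\ge0.\end{aligned}\tag{5}$$

If also $B(1)=\nu$, write $1-B=\cos\omega t+\varphi$, where $\varphi(0)=\varphi(1)=0$. Then

$$\begin{aligned}\mathcal Q(B)+2\int_0^1yB'&=\omega^2+\omega\sin\omega\cos\omega+\int_0^1\big(B'^2-\omega^2(1-B)^2\big)\\&=\omega^2+\mathcal Q(\varphi)\ge\omega^2.\end{aligned}\tag{6}$$

Put $\hat y_i=(1-\delta)\int_{(i-1)/k}^{i/k}y$. Let $y_i=\hat y_i$ for $i\notin E$ and $y_i=0$ for $i\in E$. For $b\in\mathbb R^k$, let $B$ interpolate the values $B(i/k)=B_i:=b_1+\dots+b_i$ linearly. On the $i$-th interval we have $BB'\ge kb_iB_{i-1}$. Therefore

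$$|b|^2-2\sum\hat y_ib_iB_{i-1}\ge\delta|b|^2+\frac{1-\delta}{k}\mathcal Q(B),\qquad \sum\hat y_ib_i=\frac{1-\delta}{k}\int_0^1yB'. \tag{7}$$

By Cauchy–Schwarz, replacing $\hat y_i$ by $y_i$ changes the first left-hand side by at most $8|b|^2/\sqrt N\le\delta|b|^2/4$. If $\sum b_i=\nu$, then $\nu\le\sqrt k|b|$, so the replacement changes $2\sum\hat y_ib_i$ by at most $8|b|^2/(\nu\sqrt N)\le\delta|b|^2/4$.

Let $K$ be the matrix with unit diagonal and off-diagonal entries $-y_{\max(i,j)}$. By (5) and (7), $K\succeq(\delta/2)I$, so $K$ is the Gram matrix of a basis $w_1,\dots,w_k$. Define $w_0$ by $\langle w_0,w_i\rangle=-y_i$. Then (i) holds, and $|w_0|^2\le(2/\delta)\sum y_i^2\le32/(\delta k)$. When $\sum b_i=\nu$, (6) and (7) give

$$\Big|w_0-\sum b_iw_i\Big|^2=|w_0|^2+b^{\mathsf T}Kb+2\sum y_ib_i\ge|w_0|^2+\frac{(1-\delta)\omega^2}{k}.$$

Let $\bar w$ be the direction of the shortest of these vectors $w_0-\sum b_iw_i$. By minimality, $\langle\bar w,w_i\rangle$ has the same value $\bar a$ for all $i\ge1$. The shortest length is then $\langle\bar w,w_0\rangle-\nu\bar a$, which proves (iii). Finally, $\bar a^2\le|k^{-1}\sum_{i\ge1}w_i|^2\le1/k$. □

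## 3. Main Results

**Problem 1.** Minimize $\varepsilon(\Phi)+\theta(\Phi)$ over all $k$-evaluation rules.

Our rule begins with a short warm start and then alternates explicit steps with small rotations of $H\times H$.

**Algorithm 1: Rotating explicit scheme.**

*Step 0.* Given $k\ge4$, put $n=\lfloor\sqrt k\rfloor$, $m=k-n$ and $t=\gamma/(1+\ell)^2$. Using the intermediate value theorem, choose $h\in(0,\pi/(2m)]$ with $\cos(mh)=\sigma\cos^mh$. Put $s_i=\sin(ih)$ and $\tau_i=\lambda\tan h/\cos^ih$.

*Step 1.* Starting from $p_0=x$, compute $p_{j+1}=(1-t)p_j+t(\gamma x+(1-\gamma)Sp_j)$ for $0\le j<n$.

*Step 2.* Starting from $z_0=p_n$ and $Y_0=x$, compute for $0\le i<m$

$$\begin{cases}X_i=s_iz_i-\tau_i(z_i-Sz_i),\\ Y_{i+1}=Y_i\cos h-X_i\sin h,\\ z_{i+1}=P_C\big((Y_i\sin h+X_i\cos h)/s_{i+1}\big).\end{cases}\tag{8}$$

Return $\Phi_Sx=P_C\big(\cos(mh)Y_m+s_m^2z_m\big)$.

**Theorem 1.** *Let $C$ be any nonempty closed convex subset of $H$, and let $q=\sqrt{1-\gamma^2/(1+\ell)^2}$. As $k\to\infty$, Algorithm 1 satisfies*

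$$\theta(\Phi)\le\frac{c_*+o(1)}{k},\qquad\|\Phi_Sx-M_Sx\|\le O\big(q^{\sqrt k}\big)\|x-J_Sx\|.$$

*The estimates are uniform in $S\in\mathcal P$, in $x\in C$, and for $\gamma$ in compact subsets of $(0,1)$.*

**Proof.** Since $\cos^mh=1+O(1/m)$, we have $mh=\omega+O(1/m)$, $\tau_i=\lambda h(1+O(1/m))$ and $\tau_i/s_i=O(1/i)$.

The operator $I-(1-\gamma)S$ is $\gamma$-strongly monotone and $(1+\ell)$-Lipschitzian. Hence $p_j\mapsto p_{j+1}$ is a $q$-contraction with fixed point $u=J_Sx$, and $\|p_n-u\|\le q^n\|x-u\|$. Since $t\gamma=1-q^2$, induction shows that $x\mapsto p_n$ is $2$-Lipschitzian.

For two trajectories of (8), let $a_i=\|Y_i-Y_i'\|$, $b_i=s_i\|z_i-z_i'\|$, $e_i=\|X_i-X_i'\|$ and $R_i=a_i^2+b_i^2$. Then

$$R_{i+1}\le a_i^2+e_i^2,\qquad a_{i+1}\ge a_i\cos h-e_i\sin h,\qquad b_{i+1}\le a_i\sin h+e_i\cos h. \tag{9}$$

The two outputs differ by at most $\sqrt{R_m}$. Moreover, $e_0=O(h)\|z_0-z_0'\|$, and $e_i\le q_ib_i$ for $i\ge1$, where $1\le q_i=1+O(i^{-2})$. By Lemma 1, we may take $q_i^2=1+L^2\tau_i^2/s_i^2$ for $i\ge i_0$, with $i_0$ independent of $k$.

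*Excess.* Take the trajectories belonging to inputs $x\ne x'$, so that $e_0=O(h)a_0$. Let $\phi_i\in[0,\pi/2]$ be the polar angle of $(a_i,b_i)$, taken to be $0$ at the origin. By (9) and the concavity of $\arctan$,

$$\phi_1=O(h),\qquad\phi_{i+1}\le q_i\phi_i+h.$$

Since $\prod_{r\ge j}q_r=1+O(1/j)$, we obtain $\phi_i\le ih+O(h\log(i+1))$. Consequently, for $i\ge i_0$,

$$R_{i+1}\le R_i\big(1+(q_i^2-1)\sin^2\phi_i\big)\le R_i\Big(1+L^2\tau_i^2\Big(1+O\Big(\frac{\log(i+1)}{i}\Big)\Big)\Big).$$

For $i<i_0$ the factor is $1+O(h^2)$. Multiplying these inequalities gives

$$R_m\le\Big(1+\frac{2c_*}{m}+O\Big(\frac{\log^2m}{m^2}\Big)\Big)\|x-x'\|^2.$$

*Error.* We have $\lambda(u-Su)=x-u$. Substitution shows that

$$z_i'=u,\qquad Y_i'=\cos(ih)\,u+\frac{x-u}{\cos^ih}$$

is a trajectory of (8). By the choice of $h$, its output is $u+\sigma(x-u)=M_Sx$. Comparing it with the computed trajectory gives $a_0=0$, and hence $\sqrt{R_m}\le e_0\prod q_i=O(q^n)\|x-u\|$. □

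We now prove that no rule does better.

**Theorem 2.** *Let $C$ be the closed unit ball of an infinite-dimensional separable real Hilbert space. Then*

$$\lim_{k\to\infty}\ k\,\inf_\Phi\big(\varepsilon(\Phi)+\theta(\Phi)\big)=c_*,$$

*where the infimum is over all $k$-evaluation rules.*

**Proof.** Theorem 1 gives the upper bound. For the lower bound, consider a rule with $\varepsilon+\theta\le c_*/k$, since otherwise there is nothing to prove. Projecting its output onto $C$ increases neither quantity. We also extend each $Z_i$ to $H^i$ by projecting its arguments onto $C$. Thus $\|z_i\|\le1$ for $i\le k+1$, whatever answers the rule receives.

Fix $\delta\in(0,1)$ and an integer $N$ as in Lemma 3. Constants in $O(\cdot)$ depend only on $\ell,\gamma,\sigma,\delta,N$. Take $\eta>0$ small in terms of these, and then take $k$ large. Put

$$R=1-\eta,\quad\Lambda=\frac{\eta}{24},\quad\kappa=\frac{\Lambda}{\sqrt N},\quad\beta_l=\frac{(\kappa\eta^2)^l}{\sqrt k},\quad\alpha=\frac{\eta^2}{k},\quad\rho=\frac{e^{-1/\alpha}}2.$$

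For large $k$ we have $\varepsilon+\eta/k\le\eta\beta_N$. Choose $r_1,\dots,r_{k+1}>0$ successively, setting

$$c_i=\frac{\Lambda\rho r_i}{\sqrt{N+k}},\qquad K_i=2+\lambda L\sqrt{32/\delta}+\sum_{j<i}\frac{2^jL}{c_j},$$

so that

$$r_1\le\eta^2\beta_N,\qquad2\lambda r_1\le\frac\eta k,\qquad2r_{i+1}\le\rho r_i,\qquad\sqrt k\,r_iK_i\le\frac{\rho}{2k}. \tag{10}$$

Finally, let $U,V\subset H$ be orthogonal subspaces of dimension $d$. The symbol $o(1)$ refers to $d\to\infty$ with all other parameters fixed. Define

$$D=\eta P_U+\frac\eta k(I-P_U),\qquad\|z\|_*^2=\|P_Uz\|^2+\frac1k\|z-P_Uz\|^2.$$

**Step 1. A family of pseudocontractions.** Let $G:H\to U$ satisfy

$$\|Gz-Gz'\|\le\frac\eta2\|z-z'\|_*,\qquad\|Gz\|\le\frac{\eta^2}{\sqrt k}. \tag{11}$$

Since $\langle Dz,z\rangle=\eta\|z\|_*^2$ and $\|P_Uz\|\le\|z\|_*$, the operator $D+G$ is $\eta/(2k)$-strongly monotone. It is also $2\eta$-Lipschitzian. By convexity,

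$$\|(1-\eta)P_Uz-Gz\|^2\le(1-\eta)\|P_Uz\|^2+\|Gz\|^2/\eta.$$

Adding the component orthogonal to $U$ gives $\|z-Dz-Gz\|^2\le1-\eta/k+\eta^3/k$ on $C$. Hence

$$\|z-Dz-Gz\|\le1-\frac{\eta}{4k}\qquad(z\in C). \tag{12}$$

In particular, $I-D-G\in\mathcal P$ by Lemma 1.

**Step 2. A resisting oracle.** Call a centred Gaussian vector in $U$ or $V$ *standard* if its covariance there is $I/d$. Independent standard vectors become orthonormal in probability as $d\to\infty$. Take independent standard vectors $v\in V$ and $g_0,\dots,g_{N+k}\in U$. Put

$$x=Rv+\beta_0g_0,\qquad u_*=(I+\lambda D)^{-1}\Big(x-\lambda\sum_{l=1}^N\beta_lg_l\Big),\qquad\Gamma t=\sum_{n=1}^{N+k}t^ng_n,$$

where superscripts denote the coordinates of $t\in\mathbb R^{N+k}$. With probability tending to $1$, we have $x\in C$ and $\|\Gamma\|\le2$. In this step we work on that event.

Define $f_0:H\to\mathbb R^{N+k}$ by $f_0^l(z)=(\beta_l-\kappa\|z-u_*\|_*)_+$ for $l\le N$, with all other coordinates zero. This mapping is $\Lambda$-Lipschitzian for $\|\cdot\|_*$. Run the rule at $x$, and answer its query $z_i$ by

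$$z_i-Dz_i-\Gamma t_i, \tag{13}$$

where $t_i$ and a new mapping $f_i$ are chosen as follows.

* If $\|z_i-z_j\|_*<r_i$ for some $j<i$, call the least such $j$ the *parent* of $i$. Put $t_i=t_j$ and $f_i=f_{i-1}$.
* Otherwise call $i$ a *root*. To obtain $t_i$, round each coordinate of $f_{i-1}(z_i)$ down to a multiple of $c_i$, and then set coordinate $N+i$ equal to $c_i$. Put $f_i=(1-\chi)f_{i-1}+\chi t_i$, where $\chi$ is the cut-off for $\|\cdot\|_*$ with centre $z_i$ and radius $r_i/2$.

By (10) and induction, $f_i\equiv t_j$ on the $\|\cdot\|_*$-ball of radius $2r_{i+1}$ about $z_j$, for every $j\le i$.

Each $f_i$ is $2\Lambda$-Lipschitzian for $\|\cdot\|_*$. Indeed, at a root we have $|t_i-f_{i-1}(z_i)|\le\Lambda\rho r_i$. Inductively, $|t_i-f_{i-1}(z)|\le3\Lambda\|z-z_i\|_*$ wherever $\chi$ varies. The Lipschitz constant therefore increases by at most $3\Lambda\alpha\le\Lambda/k$ at each step.

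We also have $|f_i-f_{i-1}|\le r_i/2$, so $|f_k-f_0|\le r_1$ and $|f_k|\le2\beta_1$. The coordinates satisfy $0\le t_i^l\le\beta_l$ for $l\le N$ and $0\le t_i^{N+j}\le c_j$, with $t_i^{N+j}=0$ for $j>i$. Define the decreasing sets

$$I_l=\{i\le k:\ \|z_i-u_*\|_*\le2\eta^2\beta_{l-1}\},\qquad1\le l\le N+1.$$

For $l\le N$, the support of $f_0^l$ has radius $\eta^2\beta_{l-1}$, and step $i$ enlarges this radius by at most $r_i/2$. We conclude that

$$|t_i-t_j|\le2\Lambda\|z_i-z_j\|_*,\qquad t_i^l=0\quad(i\notin I_l,\ l\le N). \tag{14}$$

By Step 1, $S=I-D-\Gamma f_k$ belongs to $\mathcal P$, and it produces the answers (13). The operator $I+\lambda(D+\Gamma f_k)$ is $1$-strongly monotone on $H$. It sends $J_Sx$ to $x$, and it sends $u_*$ to within $2\lambda r_1$ of $x$. Thus $\|J_Sx-u_*\|\le\eta/k$, and

$$\|z_{k+1}-\sigma x-\nu u_*\|\le\varepsilon+\eta/k. \tag{15}$$

**Step 3. Two correlated runs.** The *type* of a run consists of its vectors $t_i$, its roots and parents, and its sets $I_l$. Types range over a finite set independent of $d$. Hence one type occurs with probability at least some $p_0>0$ for infinitely many $d$. Fix this type and restrict attention to these $d$. Call $(v,g)$ *good* if $x\in C$, $\|\Gamma\|\le2$, and this type occurs.

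From now on, define $z_1,\dots,z_{k+1}$ for every outcome by giving the answers (13) with the *fixed* vectors $t_i$. On good outcomes this is the run of Step 2. On all outcomes, $z_i$ is a bounded Borel function of $v,g_0,\Gamma t_1,\dots,\Gamma t_{i-1}$.

Choose $l\le N$ such that $E=I_l\setminus I_{l+1}$ has at most $k/N$ elements. Apply Lemma 3, and multiply $w_0,\dots,w_k$ and $\bar a$ by $L'=(1-\delta)L$, keeping their names. Put $m_i=t_i^l/\beta_l\in[0,1]$.

Define $B_0,\dots,B_{N+k}\in\mathbb R^k$ as follows. Let $B_0=\lambda w_0/\beta_0$. For $n\ge1$, let $B_n=0$ unless $n=N+i$ for a root $i$. Determine the remaining vectors successively from

$$\sum_{n\ge1}t_i^nB_n=m_iw_i\qquad(i\text{ a root}). \tag{16}$$

Then $c_i|B_{N+i}|\le L+\sum_{j<i}c_j|B_{N+j}|$, so $c_i|B_{N+i}|\le2^iL$. It follows that

$$\frac1R+\sum_{n<N+i}|B_n|\le K_i. \tag{17}$$

Take independent standard vectors $\zeta\in V$ and $\xi_1,\dots,\xi_k\in U$, and write $\Xi w=\sum w^j\xi_j$. For a sufficiently small $s\in(0,\rho c_k\eta^2/k]$, independent of $d$, we can represent $(v,g)$ as

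$$v=\bar v+\frac sR\zeta,\qquad g_n=\bar g_n+s\,\Xi B_n.$$

Here $\bar v$, $(\bar g_n)$ and $(\zeta,\Xi)$ are independent and Gaussian. The covariance of $\bar v$ is $(1-s^2/R^2)I/d$, and that of $\bar g_n$ with $\bar g_{n'}$ is $(\mathbf 1_{n=n'}-s^2\langle B_n,B_{n'}\rangle)I/d$.

A Gaussian vector that is a fixed linear combination of standard ones has inner product $o(1)$, in probability, with any bounded vector independent of it. Also, uncorrelated jointly Gaussian vectors are independent. Hence, if $z$ is $z_i$ or $z_i-z_j$ with $j<i$, then for each fixed $w$,

$$\langle z,\zeta\rangle=\frac sR\langle z,v\rangle+o(1),\qquad\langle z,\Xi w\rangle=s\sum_{n<N+i}\langle B_n,w\rangle\langle z,g_n\rangle+o(1). \tag{18}$$

Suppose moreover that $\langle w,w_j\rangle=a$ for all $1\le j<i$. By (16), the vector

$$\Xi w-s\langle B_0,w\rangle g_0-\frac{sa}{\beta_l}g_l$$

is uncorrelated with $v,g_0,\Gamma t_1,\dots,\Gamma t_{i-1}$. Therefore

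$$\langle z_i,\Xi w\rangle=s\lambda\langle w,w_0\rangle\frac{\langle z_i,g_0\rangle}{\beta_0}+sa\frac{\langle z_i,g_l\rangle}{\beta_l}+o(1). \tag{19}$$

Let $Q$ be given by Proposition 2 for $k^2$ colours. Take $Q$ copies with the same $(\bar v,\bar g)$ and independent $(\zeta,\Xi)$. The $z_i$ of one copy have inner products $o(1)$ with the vectors $\zeta,\xi_j$ of any other copy. By conditional independence and Jensen's inequality, all copies are good with probability at least $p_0^Q$. We may therefore select one outcome for each $d$ so that all copies are good and all the error terms above tend to zero.

We claim that two copies, denoted without and with primes, satisfy

$$|t_i-t_j|\le6\Lambda\|z_i-z_j'\|_*\qquad(i,j\le k). \tag{20}$$

Otherwise, colour each pair of copies, taken in increasing order, by a pair $(i,j)$ violating (20). A monochromatic triangle, relabelled $1<2<3$, gives

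$$\|z_i^{(2)}-z_j^{(2)}\|_*\le\|z_i^{(2)}-z_j^{(3)}\|_*+\|z_j^{(3)}-z_i^{(1)}\|_*+\|z_i^{(1)}-z_j^{(2)}\|_*<\frac{|t_i-t_j|}{2\Lambda}.$$

This contradicts (14). Fix two copies satisfying (20).

**Step 4. The relative position of the queries.** Let $e\in V$ and $e(w)\in U$ be the unit vectors in the directions of $\zeta'-\zeta$ and $(\Xi'-\Xi)w$. These two differences have norms $\sqrt2+o(1)$ and $\sqrt2|w|+o(1)$. From now on $d$ is large enough for the $o(1)$ terms to be absorbed in the $O(\cdot)$ terms. We claim that

$$\langle z_i'-z_i,e\rangle=\sqrt2s(1+O(\eta)),\qquad\langle z_i'-z_i,e(w_i)\rangle=O(s\eta^2/k)\qquad(i\in I_l). \tag{21}$$

For $i\in I_l\subset I_1$ we have $\|z_i-u_*\|\le2\eta^2$. Thus $\langle z_i,v\rangle/R=1+O(\eta)$, and likewise in the primed copy. The first assertion follows from (18).

For the second, apply (19) in both copies with $w=w_i$. Here $a=\langle w_i,w_0\rangle=-L'^2y_i=O(1/k)$. If $i\in E$, then $a=0$. If $i\in I_{l+1}$, then $\|P_U(z_i-u_*)\|\le2\eta^2\beta_l$, so

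$$\frac{\langle z_i,g_0\rangle}{\beta_0}=\frac1{1+\lambda\eta}+O(\eta^2),\qquad\frac{\langle z_i,g_l\rangle}{\beta_l}=-\frac{\lambda}{1+\lambda\eta}+O(\eta^2).$$

The main terms of (19) cancel, which proves (21).

For a root $j\in I_l$, let $P_j$ be the projection onto the plane spanned by $e$ and $e(w_j)$. A query $z_i$ with a parent lies within $\sqrt k\,r_i$ of the parent query. By (10), (17) and (18), the image of their difference under $P_j$ has norm at most $\rho s/(2k)+o(1)$. Summing along the chain of parents gives

$$\|P_j(z_i-z_j)\|\le\rho s,\qquad\|P_j(z_i'-z_j')\|\le\rho s \tag{22}$$

whenever $i$ descends from $j$.

**Step 5. One mapping produces both runs.** By (14) and (20), the assignment $z_i,z_i'\mapsto t_i$ is well defined and $6\Lambda$-Lipschitzian for the Hilbert norm $\|\cdot\|_*$. Extend it by Proposition 1, and project its values onto the ball of radius $2\beta_1$. Call the result $f$. Then $G=\Gamma f$ satisfies (11).

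For a root $j$, let $\mathcal X_j$ consist of the points $z_i,z_i'$ with $i$ equal to or descending from $j$. Distinct roots satisfy $|t_j-t_{j'}|\ge c_k$, so the sets $\mathcal X_j$ are at least $4c_k$ apart. At the primed points of $\mathcal X_j$, we must add to $G$ the vector

$$\Delta_j=(\Gamma'-\Gamma)t_j=sm_j(\Xi'-\Xi)w_j.$$

By (14), this vector vanishes unless $j\in I_l$.

For a root $j\in I_l$, identify the range of $P_j$ with $\mathbb C$ by $e\mapsto1$ and $e(w_j)\mapsto\mathrm i$. Put $p_j=P_j(z_j'-z_j)$. Since $\Delta_j$ is purely imaginary, (21) gives

$$|p_j|\ge s,\qquad|\Delta_j/p_j|\le L'+O(\eta),\qquad\operatorname{Re}(\Delta_j/p_j)=O(\eta^2/k).$$

With $F$ from Lemma 2, define

$$\Psi_j(z)=\Big(1-\frac{\operatorname{dist}(z,\mathcal X_j)}{c_k}\Big)_+\,\Delta_j\,F\Big(\frac{P_j(z-z_j)}{p_j}\Big).$$

By (22), $\Psi_j$ vanishes at the unprimed points of $\mathcal X_j$ and equals $\Delta_j$ at the primed ones. Furthermore, for all $z,y\in H$,

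$$\begin{aligned}\|\Psi_jz-\Psi_jy\|&\le(L'+O(\eta))\|z-y\|,\\ \langle\Psi_jz-\Psi_jy,z-y\rangle&\ge-O(\eta^2/k)\|z-y\|^2.\end{aligned}\tag{23}$$

Without the first factor of $\Psi_j$, these bounds follow from Lemma 2 and the estimates for $\Delta_j/p_j$. That factor contributes an error of at most $O(s/(\rho c_k))\|z-y\|=O(\eta^2/k)\|z-y\|$ to each increment.

The supports of the $\Psi_j$ are at least $2c_k$ apart. Hence $\Psi=\sum_j\Psi_j$ satisfies (23) for nearby points, and then for all points by subdividing segments. Also, $\|\Psi z\|=O(\eta^2/k)$.

For small $\eta$, Step 1 now shows that $A=D+G+\Psi$ is monotone and $L$-Lipschitzian. By (12), $I-A$ maps $C$ into $C$. Thus $S=I-A$ belongs to $\mathcal P$. It gives the prescribed answers in both runs, so $\Phi_Sx=z_{k+1}$ and $\Phi_Sx'=z_{k+1}'$.

**Step 6. Comparison of inputs and outputs.** Since $x'-x=s(\zeta'-\zeta)+s\lambda(\Xi'-\Xi)w_0$,

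$$\frac{\|z_{k+1}'-z_{k+1}\|^2}{2s^2}\le(1+\theta)^2(1+\lambda^2|w_0|^2)+o(1)=1+2\theta+\lambda^2|w_0|^2+O(k^{-2}). \tag{24}$$

On the other hand, (15) and $\varepsilon+\eta/k\le\eta\beta_N$ give, in both copies,

$$\frac{\langle z_{k+1},v\rangle}{R}\ge1-\varepsilon-O\Big(\frac\eta k\Big),\qquad\frac{\langle z_{k+1},g_0\rangle}{\beta_0}=1+O(\eta),\qquad\frac{\langle z_{k+1},g_l\rangle}{\beta_l}=-\lambda\nu+O(\eta).$$

Using (18), and (19) with $w=\bar w$, we obtain

$$\langle z_{k+1}'-z_{k+1},e\rangle\ge\sqrt2s\big(1-\varepsilon-O(\eta/k)\big),$$

$$\langle z_{k+1}'-z_{k+1},e(\bar w)\rangle=\sqrt2s\lambda\big(\langle\bar w,w_0\rangle-\nu\bar a+O(\eta/\sqrt k)\big).$$

The vectors $e$ and $e(\bar w)$ are orthonormal. Lemma 3 therefore yields

$$\frac{\|z_{k+1}'-z_{k+1}\|^2}{2s^2}\ge1-2\varepsilon+\lambda^2|w_0|^2+\frac{2(1-\delta)^3c_*}{k}-O\Big(\frac\eta k\Big).$$

Comparing with (24) gives $k(\varepsilon+\theta)\ge(1-\delta)^3c_*-O(\eta)-O(1/k)$, uniformly in the rule. Let $k\to\infty$, then $\eta\to0$, and finally $\delta\to0$. □

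**Corollary 1.** *In the setting of Theorem 2, consider the $k$-evaluation rules for which $\Phi_S$ is nonexpansive for every $S\in\mathcal P$. The infimum of their errors is $(c_*+o(1))/k$. For $(2I-S)^{-1}$, this infimum is*

$$\Big(\frac{\pi^2}{8}+o(1)\Big)\frac{\ell^2-1}{k}.$$

**Proof.** The lower bound is Theorem 2. For the upper bound, divide the output of Algorithm 1 by $1+\theta(\Phi)$, which moves it by at most $\theta(\Phi)$. The last assertion is the case $\gamma=1/2$, $\sigma=0$. □

## 4. Applications to the Hybrid Mann Viscosity Method

In this section we use the notation of [1]. The method studied there is $x_{n+1}=W_nx_n$, where

$$\begin{cases}u_n=\gamma_nx_n+(1-\gamma_n)S_nu_n,\\ y_n=\sigma_nx_n+(1-\sigma_n)P_C(I-\delta_nA_1)Gu_n,\\ x_{n+1}=\beta_nf(y_n)+(1-\beta_n)P_C(I-\alpha_n\mu A_2)T^ny_n.\end{cases}\tag{25}$$

Assume the hypotheses of [1, Theorem 1], with $S_n\in\mathcal P$ and with $\{\gamma_n\}$ in a compact subset of $(0,1)$. We need the following facts from [1].

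* The mappings $G$ and $P_C(I-\delta_nA_1)$ are nonexpansive, and $f$ is a contraction.
* We have $\operatorname{Lip}T^n\le1+\theta_n$ and $\operatorname{Lip}(I-\alpha_n\mu A_2)\le1-\tau\alpha_n$, with $\tau>0$.
* We have $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\beta_n,\theta_n=o(\alpha_n)$.
* The sequences $\{x_n\}$ and $\{u_n\}$ are bounded.

**Theorem 3.** (a) *Replace the first line of (25) by Algorithm 1, with $S=S_n$, $\gamma=\gamma_n$, $\sigma=0$ and $k_n=\lceil K/\alpha_n\rceil$ evaluations. If $K$ is large enough, the resulting steps $\widetilde W_n$ are contractions for all large $n$, and their iterates satisfy $\|\tilde x_n-x_n\|\to0$.*

(b) *Let $C$ be as in Theorem 2. Take $A_1=0$, $f=0$, $G=T=A_2=I$, $\mu=1$, $S_n=S$, $\gamma_n=\gamma$ and $\sigma_n=\sigma\in(0,1)$, so that the problem is to find the minimum-norm fixed point of $S$. Suppose that $\widetilde W_n$ are $k_n$-evaluation rules that are nonexpansive for every $S\in\mathcal P$ and satisfy*

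$$\sup_{S\in\mathcal P,\ x\in C}\|\widetilde W_nx-W_nx\|=o(\alpha_n).$$

*Then $\liminf k_n\alpha_n\ge c_*$. Such rules exist with $k_n\alpha_n\to c_*$.*

**Proof.** (a) By Theorem 1, for large $K$ and $n$,

$$\operatorname{Lip}\widetilde W_n\le\big(1-\tau\alpha_n+o(\alpha_n)\big)\big(1+O(1/k_n)\big)\le1-\tau\alpha_n/2.$$

The error bound of Theorem 1 gives $\|\widetilde W_nx_n-W_nx_n\|=o(\alpha_n)$. Hence

$$\|\tilde x_{n+1}-x_{n+1}\|\le(1-\tau\alpha_n/2)\|\tilde x_n-x_n\|+o(\alpha_n).$$

Since $\sum\alpha_n=\infty$, the conclusion follows from [1, Lemma 3].

(b) Here $W_n=\pi_nM_S$, where $\pi_n=(1-\alpha_n)(1-\beta_n)=1-\alpha_n+o(\alpha_n)$. The rule $\widetilde W_n/\pi_n$ therefore has $\varepsilon+\theta\le(1+o(1))\alpha_n$. The infimum in Theorem 2 is nonincreasing in $k$, and so it is positive for every $k$. This forces $k_n\to\infty$, and Theorem 2 gives $\liminf k_n\alpha_n\ge c_*$.

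Conversely, let $\Phi$ be Algorithm 1 with $k_n=\max\{4,\lceil c_*/\alpha_n\rceil\}$, and put

$$\widetilde W_n=\min\{\pi_n,(1+\theta(\Phi))^{-1}\}\,\Phi.$$

This rule is nonexpansive. By Theorem 1, the scalar factor is $\pi_n+o(\alpha_n)$ and $\varepsilon(\Phi)=o(\alpha_n)$, so the rule has the required accuracy. □

For example, let $\alpha_n=1/(n+1)$ in part (b). The first $n$ steps then require $(c_*/2+o(1))n^2$ evaluations, whereas $O(n\log n)$ evaluations give the same accuracy if nonexpansivity is dropped. The lower bound concerns the stability of the steps, and does not exclude convergence of cheaper methods whose steps expand some distances.
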